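# Silent travelling waves and the reorganisation of locked spike pairs in networks of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A wave of firing that crosses a network of neurons with subthreshold oscillations normally leaves each neuron ringing, and a second spike can lock to this ringing. We ask whether a wave can leave no ringing, and what then becomes of the locked pairs. In the continuum model of Kerr, Ashwin and Wedgwood, we prove that such a *silent wave* exists for their default network at ion channel rates $(R,D)\approx(4.90,0.880)$, which is where they observed an unexplained reconfiguration of two-spike waves. For every oscillatory neuron that rests below threshold and closer to threshold than to reset, we also construct a Mexican hat kernel and a synaptic rate for which a silent wave is admissible and linearly stable. Near a non-degenerate silent wave with synapses that decay faster than the oscillation, the widely spaced two-spike waves form one connected surface. It consists of two helical sheets joined along a fold, which traces an asymptotically logarithmic spiral and produces an infinite cascade of branch reconnections. When the silent wave is admissible and linearly stable, so is one sheet. A stretch of tissue whose parameters slowly circle the silent point can then change the interval of a widely spaced pair by approximately one natural period.

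## 1 Introduction

Travelling waves carry the timing of spikes from one part of a neural tissue to another. Integrate-and-fire (IF) networks are well suited to studying this process, since their waves can be written in terms of firing times alone. Ermentrout [1] and Bressloff [2] used this description to analyse waves in synaptically coupled networks, and Avitabile, Davis and Wedgwood [3] developed it for multi-spike waves under lateral inhibition.

Many neurons return to rest through a damped oscillation [4]. Kerr, Ashwin and Wedgwood [5] included this feature in an IF network through a linear ion channel with response rate $R$ and decay rate $D$. They computed a ladder of weakly coupled two-spike waves, alternately stable and unstable, whose inter-spike times follow the natural oscillation. Near $R=5$ the ladder behaves unexpectedly. Its branches slip down one step for $D=0.85$, slip up one step for $D=1$, and mostly fold back for $D=0.88$. No mechanism was identified. The waves concerned are inadmissible, since they cross the threshold at additional times, and the authors suggested that admissible examples might occur in variants of their model.

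The ladder itself is an instance of a classical mechanism. A pulse with an oscillatory tail generates infinitely many double pulses [6] of alternating stability [7, 8], provided that the tail has non-zero amplitude. For a monotone tail, the vanishing of the leading amplitude is the well-studied orbit flip [9, 10]. For an undamped tail, it gives an embedded soliton [11]. The amplitude of a damped oscillation is complex, so its zeros should be isolated points of a parameter plane around which the phase of the tail winds, as in Winfree's phase singularities [12]. We know of no earlier analysis of pulse pairs near such a point.

Here we show that these *silent points* occur in the model of [5], one of them at the reported reconfiguration, and that other kernels and synaptic rates give silent waves that are admissible and linearly stable. Under explicit non-degeneracy and decay conditions, we find all the widely spaced two-spike waves near a silent wave. For an admissible and stable silent wave, we also determine their linear stability and construct solutions in slowly varying networks that move a pair from one step of the ladder to another. This last effect resembles Thouless's quantised pumping [13]. It differs from the changes of speed and the propagation failure recently studied for periodically modulated IF waves [14].

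Sect. 2 sets out the model and computes the wake of a wave. Sect. 3 gives the existence results, Sect. 4 describes the solutions around a silent point, and Sect. 5 discusses their scope. The proofs of the theorems are in the Appendices.

## 2 The neuronal network model

We use the continuum model of [5] on the real line, with threshold $1$ and reset $0$:

$$
\begin{aligned}
\partial_t v&=I-v-u+s-\sum_k\delta(t-t_k(x)),\qquad \partial_t u=Rv-Du,\\
\partial_t s&=-\beta s+\beta\sum_k\int_{\mathbb R} w(x-y)\,\delta(t-t_k(y))\,dy .
\end{aligned}\tag{1}
$$

Here $t_k(x)$ is the $k$th firing time at $x$ and $\beta>0$. The kernel is $w=AG_a-BG_b$, where $G_a$ is the centred Gaussian density of standard deviation $a$, with $b>a>0$ and $A,B>0$. It is *balanced* if $A=B$.

As in [5], the current $I$ is adjusted to hold $v_{\rm rest}=DI/(R+D)<1$ fixed while $P=(R,D)$ varies. We write $\theta=1-v_{\rm rest}$. The *default parameters* are

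$$A=B=2,\qquad a=1,\qquad b=2,\qquad \beta=6,\qquad v_{\rm rest}=0.9 .$$

Throughout, the neuron is oscillatory, meaning that $D>0$ and $4R>(D-1)^2$. Set

$$p=\tfrac12(D+1),\quad \omega=\sqrt{R-(p-1)^2},\quad \mu=-p+i\omega,\quad \nu=\beta-p,\quad \kappa=1-i\,\frac{p-1}{\omega}.$$

The natural period is $2\pi/\omega$. The voltage responses to a unit jump in $v$ and to a unit synaptic impulse are

$$g(t)=\Theta(t)\operatorname{Re}(\kappa e^{\mu t}),\qquad K(t)=\Theta(t)\operatorname{Re}\Big[\frac{\kappa\beta}{\beta+\mu}\big(e^{\mu t}-e^{-\beta t}\big)\Big],\tag{2}$$

where $\Theta$ is the Heaviside function with $\Theta(0)=0$. Thus $K$ is the convolution of $g$ with $\beta e^{-\beta t}\Theta(t)$. Values and derivatives at a jump are taken from the left. A network that starts from rest in the infinite past has voltage

$$v(x,t)-v_{\rm rest}=\sum_k\Big[\int w(y)K\big(t-t_k(x-y)\big)\,dy-g\big(t-t_k(x)\big)\Big].\tag{3}$$

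### 2.1 Travelling waves and their stability

An $m$-spike wave has $t_j(x)=\tau_j+x/c$ with $c>0$ and $0=\tau_1<\dots<\tau_m$. In the coordinate $\xi=t-x/c$, expression (3) becomes

$$V(\xi)=\sum_kH(\xi-\tau_k),\qquad H(t)=\int w(y)K(t+y/c)\,dy-g(t).$$

The wave conditions are $V(\tau_j)=\theta$. We call a wave *admissible* if $V<\theta$ elsewhere and $V'(\tau_j)>0$ for each $j$. Following [5], we also keep track of inadmissible solutions.

Perturb $t_j(x)$ by a small multiple of $\Phi_je^{\lambda(\tau_j+x/c)}$. Linearising the threshold conditions in (3) gives $\mathbf L(\lambda)\Phi=0$, where

$$
\begin{aligned}
L_{jk}(\lambda)&=\delta_{jk}V'(\tau_j)-Q(\tau_j-\tau_k,\lambda),\\
Q(t,\lambda)&=\int w(y)K'(t+y/c)e^{-\lambda(t+y/c)}\,dy-g'(t)e^{-\lambda t}.
\end{aligned}\tag{4}
$$

Up to a constant factor, $\Delta=\det\mathbf L$ is the determinant used in [5]. We call a wave *stable* if $\lambda=0$ is a simple zero of $\Delta$ and there is no other zero with $\operatorname{Re}\lambda\ge0$. Stability always has this linear meaning below. For one spike, $\Delta$ equals

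$$E(\lambda)=\int_0^\infty c\,w(cr)K'(r)\big(1-e^{-\lambda r}\big)\,dr .$$

### 2.2 The wake of a single wave component

Let $W(\zeta)=\int w(y)e^{\zeta y}dy=Ae^{a^2\zeta^2/2}-Be^{b^2\zeta^2/2}$. A smooth function of $(t,c,P)$ is *negligible* if it and each of its derivatives are $O(e^{-Nt})$ as $t\to\infty$ for every $N$, locally uniformly in $(c,P)$.

**Lemma 1.** *As $t\to\infty$, both $H(-t)$ and $H(t)-\operatorname{Re}(Ze^{\mu t})-Ye^{-\beta t}$ are negligible, where*

$$Z=\kappa\Big(\frac{\beta\,W(\mu/c)}{\beta+\mu}-1\Big),\qquad Y=-\frac{\beta(\beta-D)}{|\beta+\mu|^2}\,W(\beta/c).\tag{5}$$

*Proof.* We have $H(t)+g(t)=\int_0^\infty K(r)\,c\,w(c(t-r))\,dr$, so the first claim follows from the Gaussian decay of $w$. For the second, insert (2) without its Heaviside factor and extend the integral to $\mathbb R$, which makes a negligible change. Then use $\int_{\mathbb R} e^{\lambda r}c\,w(c(t-r))\,dr=e^{\lambda t}W(\lambda/c)$ and $\operatorname{Re}[\kappa/(\beta+\mu)]=(\beta-D)/|\beta+\mu|^2$. ∎

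The two terms of $Z$ are the oscillations excited by the synaptic input and by the reset. We call a one-spike wave *silent* if they cancel, so that $H(0)=\theta$ and $Z=0$. A silent wave at $(c_*,P_*)$ is *regular* if the following hold.

- **(S1)** $\beta>p$ and $Y>0$.
- **(S2)** $\partial_cH(0)\ne0$, so that the one-spike wave continues with a smooth speed $c_1(P)$.
- **(S3)** The map $P\mapsto Z(c_1(P),P)\in\mathbb C$ has invertible derivative at $P_*$.

For a balanced kernel, (S1) holds whenever $\beta>\max\{p,D\}$.

## 3 Existence and stability of silent waves

Inhibition is what allows a fast wave to be silent. If $B=0$, comparing arguments in $Z=0$ gives $\arg(\beta+\mu)+a^2p\omega/c^2\in2\pi\mathbb Z$, which forces $c^2<a^2p\omega/\pi$. The default Mexican hat supports a much faster silent wave.

**Theorem 1.** *For the default parameters there is a regular silent wave with*

$$|R_*-4.90|<0.01,\qquad |D_*-0.880|<0.003,\qquad |c_*-3.560|<0.001 .$$

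*The map in (S3) preserves orientation.*

The proof, in Appendix A, is a contraction argument whose only numerical input is the evaluation of explicit functions at one point. The computations in [5] place this wave beyond a grazing bifurcation, and we do not claim that it is admissible or stable. Both properties can be obtained within the same model.

**Theorem 2.** *Fix an oscillatory neuron $P_*=(R,D)$ and $v_{\rm rest}\in(\frac12,1)$. There are $A\ge B>0$, $b>a>0$ and $\beta>0$ for which (1) has a regular silent wave at $P_*$ that is admissible and stable. If $2R>D^2+1$, the kernel can be chosen balanced.*

The construction, in Appendix B, uses narrow excitation and fast synapses to replace the charge removed by the reset. Broad inhibition cancels the oscillation that remains.

## 4 Dependence of weakly coupled waves on the ion channel parameters

### 4.1 Wave solutions near a silent point

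Fix a regular silent wave. By (S3), $Z=Z(c_1(P),P)$ is a coordinate on the parameter plane near $P_*$. We write $Z=\varrho e^{i\varphi}$, where $\varphi\in\mathbb R$ is *not* reduced modulo $2\pi$. A star marks a value at $P_*$.

Given $\delta_c,T_0>0$, we call a wave *weakly coupled* if it has at least two spikes, $|c-c_*|<\delta_c$, and all its inter-spike times exceed $T_0$. For two spikes we write $T=\tau_2$.

**Theorem 3.** *For a regular silent wave, there are $\delta_c,T_0,\varrho_0>0$ such that the following hold in the region $|Z|<\varrho_0$.*

*(a) At $P_*$ there is no weakly coupled wave, whatever the number of spikes.*

*(b) There are a smooth increasing function*

$$\varphi_f(\varrho)=\frac{\omega_*}{\nu_*}\log\varrho+C+O(\varrho|\log\varrho|)\tag{6}$$

*and continuous functions $T_-\le T_+$ on $\Omega=\{0<\varrho<\varrho_0,\ \varphi\le\varphi_f(\varrho)\}$ that describe all the weakly coupled two-spike waves. The waves at $Z$ are precisely those with $T=T_\pm(\varrho,\varphi)$, where $(\varrho,\varphi)\in\Omega$ and $\varrho e^{i\varphi}=Z$, with one speed for each $T$. The functions $T_\pm$ are smooth and distinct for $\varphi<\varphi_f$, and meet in a non-degenerate fold at $\varphi=\varphi_f$. For fixed $\varrho$,*

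$$T_\pm=\frac{\pi\pm\pi/2-\varphi}{\omega}+o(1)\qquad\text{as }\varphi\to-\infty .\tag{7}$$

*(c) For fixed $D$, these waves form disjoint smooth curves in the $(R,T)$ plane, except at a sequence of values $D_n\to D_*$ where two arcs cross transversally and exchange connections. These values satisfy*

$$\frac{D_{n+1}-D_*}{D_n-D_*}\longrightarrow-\exp\Big(-\frac{\pi(\beta-p_*)}{\omega_*}\Big).\tag{8}$$

*There are infinitely many folds if $D=D_*$, and finitely many otherwise.*

*(d) Suppose that the silent wave is admissible and stable. Then all the waves in (b) are admissible. For $\varphi<\varphi_f$, the wave $T_+$ is stable, while $T_-$ has exactly one eigenvalue with positive real part, which is real and simple.*

The proof is in Appendix C. The theorem shows that the branches which appear separate in a one-parameter diagram are sections of one surface. Under the hypothesis of (d), any two stable weakly coupled pairs are joined by a path of stable admissible waves. A clockwise circuit of $Z=0$ that avoids the fold restores every parameter and carries a stable pair to the next stable step of the ladder.

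### 4.2 Comparison with the computed branches

The value $D=0.88$, at which [5] found most of the branches folding back, lies in the enclosure of Theorem 1. The direction of the slip also agrees. Let $R$ increase past $R_*$ with $D$ fixed close to $D_*$. Since the coordinate $Z$ preserves orientation, $\varphi$ changes by approximately $-\pi$ if $D>D_*$ and $+\pi$ if $D<D_*$. By (7), every sufficiently high branch moves up one step in the first case and down one step in the second. A step is $\pi/\omega$, half of the natural period.

For the default parameters, the ratio in (8) is about $-7.6\times10^{-4}$, so numerical continuation can be expected to resolve only the first few reconnections. We have not estimated $T_0$ or $\varrho_0$, and the comparison with the lowest computed branches is therefore qualitative.

### 4.3 Waves under slow spatial variation of the ion channel parameters

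A circuit of the silent point can be built into the tissue. Suppose that the neuron at $x$ has parameters $P(\varepsilon x)$, with $I$ adjusted to keep $v_{\rm rest}$ uniform. Formula (3) still holds, with $g$ and $K$ evaluated at $P(\varepsilon x)$.

**Theorem 4.** *Take a regular silent wave that is admissible and stable. Let $P(X)$ be a smooth path in $0<|Z|<\varrho_0$ that equals $P(0)$ outside $[0,1]$ and winds $n\in\mathbb Z$ times clockwise about $Z=0$. Choose a continuous lift $(\varrho(X),\varphi(X))$ satisfying $\varphi<\varphi_f(\varrho)$, as every sufficiently negative lift does.*

*For all sufficiently small $\varepsilon>0$, the network has a solution in which every neuron fires exactly twice, at continuous times $t_1(x)<t_2(x)$, and is below threshold at all other times. Uniformly in $x$,*

$$t_2(x)-t_1(x)=T_+\big(\varrho(\varepsilon x),\varphi(\varepsilon x)\big)+O(\varepsilon).$$

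*The limits of $t_2-t_1$ as $x\to-\infty$ and $x\to+\infty$ are exactly*

$$T_+\big(\varrho(0),\varphi(0)\big)\qquad\text{and}\qquad T_+\big(\varrho(0),\varphi(0)-2\pi n\big).$$

The proof is in Appendix D. The tissue is identical on the two sides of the inhomogeneity, yet for $n\neq0$ the pair leaves with a different interval. For a given incoming pair, the change is independent of $\varepsilon$ and depends on the path only through $n$. By (7), it approaches $n$ natural periods as the incoming interval grows.

## 5 Discussion

We have shown that synaptic input can exactly cancel the oscillation caused by a reset, and that a regular cancellation organises the surrounding two-spike waves. It accounts for the location, the direction and the folds of the reconfiguration reported in [5]. Theorems 2 and 3 also confirm the suggestion there that this structure can be admissible, and no change to the form of the model is needed.

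The spiral has a simple geometric origin. If $\mu$ and $Y$ are frozen and negligible terms are dropped, the locking condition is $\operatorname{Re}(Ze^{\mu T})+Ye^{-\beta T}=0$. For each $T$ this is a line in the $Z$ plane, and the envelope of these lines is a logarithmic spiral. We expect the same picture in other media whose pulses have one oscillatory tail mode and one faster real mode.

Several questions remain. Theorem 2 does not cover balanced kernels with $2R\le D^2+1$. Our stability statements are linear, and we have not shown that the solution of Theorem 4 attracts nearby ones. Its range of $\varepsilon$ also depends on the path and on the incoming pair. It would be useful to know how short the inhomogeneous region can be, and how much noise the change of interval tolerates.

## Appendix A. Locating the silent wave for the default parameters

We use $z=(p,\omega,\beta)/c$ as coordinates on $(c,P)$-space and put $\zeta=\mu/c=-z_1+iz_2$. Since $\beta=6$, we have $\kappa=1-i(z_1-z_3/6)/z_2$. By (2) and (5), the silent waves are the zeros of the real map $F=(F_1,F_2,F_3)$ given by

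$$F_1+iF_2=W(\zeta)-1-\frac{\zeta}{z_3},\qquad F_3=H(0)-0.1=\operatorname{Re}\frac{\kappa\,[\Pi(\zeta)-\Pi(-z_3)]}{1+\zeta/z_3}-0.1,$$

where

$$\Pi(\zeta)=\int_0^\infty w(y)e^{\zeta y}dy=e^{\zeta^2/2}\operatorname{erfc}(-\zeta/\sqrt2)-e^{2\zeta^2}\operatorname{erfc}(-\sqrt2\,\zeta).$$

We use the maximum norm and its induced multilinear norms. Let $\mathcal C$ be the closed cube of radius $3\times10^{-4}$ about $z^0=(0.2640,\,0.6217,\,1.6853)$.

**Lemma 2.** *On $\mathcal C$ we have $\|F''\|\le60$.*

*Proof.* On $\mathcal C$ we have $\operatorname{Re}\zeta^2<0$ and $|\zeta|^2<\frac12$, so

$$|W''(\zeta)|=2\big|(1+\zeta^2)e^{\zeta^2/2}-4(1+4\zeta^2)e^{2\zeta^2}\big|\le27 .$$

A unit change in $z$ changes $\zeta$ by at most $\sqrt2$, and the second derivative of $\zeta/z_3$ has norm less than $2$. This gives the bound $56$ for $F_1$ and $F_2$.

For $F_3$ we use $H(0)=\int_0^\infty w(y)K(y/c)\,dy$. With $q=z_3(z_1-z_3/6)$, the convolution formula for $K$ reads

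$$K(y/c)=\int_0^ye^{-z_3(y-r)-z_1r}\Big(z_3\cos z_2r+q\int_0^r\cos z_2r'\,dr'\Big)dr .$$

For $0\le r'\le r\le y$, differentiating $e^{-z_3(y-r)-z_1r+iz_2r'}$ in a unit direction introduces a factor of modulus at most $2y$. Also $|q|\le0.1$, $\|q'\|\le2$, $\|q''\|\le3$ and $\int_0^ye^{-z_3(y-r)}dr\le1/z_3\le0.6$. The second derivative of $K(y/c)$ is therefore bounded by

$$4y^2+2.4y+0.6y\,(0.4y^2+8y+3)=4.2y+8.8y^2+0.24y^3 .$$

Since $|w|\le2(G_1+G_2)$, the integrals $\int_0^\infty y^j|w|\,dy$ are at most $2.4$, $5$ and $14.4$ for $j=1,2,3$. Hence $\|F_3''\|<58$. ∎

*Proof of Theorem 1.* At $z^0$ we have, to within one unit in the last place,

$$
\begin{aligned}
W(\zeta)&=0.843363+0.368878i, & W'(\zeta)&=-0.9943-1.6541i,\\
\Pi(\zeta)&=0.282609-0.056158i, & \Pi'(\zeta)&=0.2040-0.2889i,\\
\Pi(-z_3)&=0.160544, & \Pi'(-z_3)&=0.0430,\\
1+\zeta/z_3&=0.843351+0.368896i, & \kappa&=1+0.027157i .
\end{aligned}
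$$

These give $F(z^0)\approx(1.2,-1.8,0.4)\times10^{-5}$, with $\|F(z^0)\|<2.5\times10^{-5}$, and

$$F'(z^0)\approx\begin{pmatrix}1.588&1.654&-0.093\\1.654&-1.588&0.219\\-0.231&0.281&0.100\end{pmatrix},\qquad F'(z^0)^{-1}\approx\begin{pmatrix}0.31&0.27&-0.30\\0.30&-0.19&0.70\\-0.14&1.15&7.33\end{pmatrix}.$$

The entries of the first matrix are correct to within $10^{-3}$, so $\|F'(z^0)^{-1}\|<9$ and $\det F'(z^0)<0$.

By Lemma 2, the map $z\mapsto z-F'(z^0)^{-1}F(z)$ has Lipschitz constant at most $9\cdot60\cdot3\times10^{-4}=0.162$ on $\mathcal C$. It moves $z^0$ by less than $2.25\times10^{-4}$, so it contracts $\mathcal C$ into itself. Thus $F$ has a zero in $\mathcal C$, and $\det F'<0$ throughout $\mathcal C$. The enclosures follow from $c=6/z_3$, $D=2cz_1-1$ and $R=(cz_2)^2+(cz_1-1)^2$.

Condition (S1) holds because the kernel is balanced and $6>\max\{p,D\}$. At fixed $P$ we have $-c\,\partial_cH(0)=z\cdot\nabla F_3$. This exceeds $0.27$ at $z^0$ and changes by less than $0.04$ on $\mathcal C$, giving (S2).

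Finally, $Z$ is a non-zero complex multiple of $F_1+iF_2$. The determinant in (S3) is therefore a positive multiple of

$$\frac{\det F'}{\partial_cH(0)}\,\det\frac{\partial z}{\partial(R,D,c)}=\frac{\det F'}{\partial_cH(0)}\cdot\frac{3}{2\omega c^4}>0 .\qquad∎$$

## Appendix B. Constructing admissible and stable silent waves

Fix $P_*$ and $\theta\in(0,\frac12)$. We seek a wave with $c_*=1$ and

$$a=\sigma\varepsilon,\qquad \beta=1/\varepsilon,\qquad B=\gamma A .$$

Choose $b_0>0$ with $b_0^2p\omega\in2\pi\mathbb Z$, and $\gamma\in(0,1]$, so that

$$\eta:=\gamma/b_0+\gamma e^{b_0^2(p^2-\omega^2)/2}$$

is small. This is always possible by taking $\gamma$ small. If $2R>D^2+1$, which is equivalent to $\omega>p$, we can instead take $\gamma=1$ and $b_0$ large.

We fix $\eta$ first and then take $\varepsilon$ small. Constants in this appendix depend only on $P_*$ and $\theta$. Lemma 3 constructs the wave, and Lemmas 4 and 5 establish its stability and admissibility. Together they prove Theorem 2.

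The function $\chi(\sigma)=\int_0^\infty G_1(y)(1-e^{-\sigma y})\,dy$ has positive derivative and maps $(0,\infty)$ onto $(0,\frac12)$.

**Lemma 3.** *For small $\eta$ and then small $\varepsilon$, there are $A=1+O(\eta)$, $\sigma=\chi^{-1}(\theta)+O(\eta)$ and $b=b_0+o(1)$ for which $(1,P_*)$ is a regular silent wave.*

*Proof.* As $\varepsilon\to0$, we have $K(\varepsilon s)\to1-e^{-s}$ and $K(t)\to g(t)$ boundedly for $s,t>0$, together with their derivatives in $P$. By dominated convergence and (5), $H(0)$ and $Z/\kappa$ converge to

$$H_0=A\chi(\sigma/c)-A\gamma\int_0^\infty G_{b/c}(t)g(t)\,dt,\qquad U_0=A\big(1-\gamma e^{b^2\mu^2/2c^2}\big)-1,$$

locally in $C^1$ with respect to $(A,b,\sigma,c,P)$.

Take $c=1$, $P=P_*$ and $b=b_0$. The exponential in $U_0$ is then real and positive, so $U_0=0$ for some $A=1+O(\eta)$. The second term of $H_0$ and its derivatives in $c$ and $P$ are $O(\eta)$, because $g$ and $\partial_Pg$ are integrable while $G_{b/c}$ and $\partial_cG_{b/c}$ are $O(1/b)$. Hence $H_0=\theta$ for some $\sigma=\chi^{-1}(\theta)+O(\eta)$.

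At this solution, $\partial_\sigma U_0=0$ and $\partial_\sigma H_0>0$. Also $\partial_AU_0$ is real and non-zero, while $\partial_bU_0$ is a non-zero real multiple of the non-real number $\mu^2$. The Jacobian in $(A,b,\sigma)$ is thus invertible, and the solution persists for small $\varepsilon>0$.

In the limiting problem, $\partial_cH_0=-\sigma\chi'(\sigma)+O(\eta)<0$ and $\nabla c_1=O(\eta)$. Since $P\mapsto\mu$ is a local diffeomorphism, so is $P\mapsto\mu/c_1(P)$. Moreover, $U_0$ is a holomorphic function of $\mu/c$ with non-zero derivative. Conditions (S2) and (S3) therefore hold in the limit, and persist by $C^1$ convergence. For small $\varepsilon$ we have $\beta>\max\{p,D\}$ and $W(\beta)=A(e^{\sigma^2/2}-\gamma e^{b^2/2\varepsilon^2})<0$, giving (S1). ∎

**Lemma 4.** *This wave is stable.*

*Proof.* Differentiating the convolution formula for $K$ gives, for $r>0$ and $\beta\ge2p$,

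$$K'(r)=\beta e^{-\beta r}+k(r),\qquad k(r)=\beta\int_0^re^{-\beta(r-t)}g'(t)\,dt=O(e^{-pr}).\tag{9}$$

Hence $E(\lambda)=A\beta E_1(\varepsilon\lambda)+AE_2(\lambda)$, where

$$E_1(z)=\int_0^\infty G_\sigma(s)e^{-s}(1-e^{-zs})\,ds,\qquad E_2(\lambda)=\int_0^\infty(G_ak-\gamma G_bK')(1-e^{-\lambda r})\,dr .$$

In the closed right half-plane, $\operatorname{Re}E_1(z)>0$ for $z\ne0$. Also $E_1'(0)>0$, and $E_1$ has a positive limit as $|z|\to\infty$. Therefore

$$|\beta E_1(\varepsilon\lambda)|\ge C_0\min\{|\lambda|,\beta\}$$

for some $C_0>0$, uniformly for $\sigma$ near $\chi^{-1}(\theta)$.

The function $|G_ak-\gamma G_bK'|$ has integral $O(1)$ and first moment $O(\varepsilon+\eta)$. Using $|1-e^{-\lambda r}|\le\min\{|\lambda|r,2\}$ and $\varepsilon\beta=1$, we obtain

$$|E_2(\lambda)|\le C(\varepsilon+\eta)\min\{|\lambda|,\beta\}.$$

Thus $|E(\lambda)|\ge\frac12AC_0\min\{|\lambda|,\beta\}$ for $\operatorname{Re}\lambda\ge0$, which proves stability. ∎

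**Lemma 5.** *This wave is admissible.*

*Proof.* Let $\Gamma(s)=\int_0^\infty G_\sigma(s-r)(1-e^{-r})\,dr$, which increases from $0$ to $1$ with $\Gamma'>0$. From $K=g-\varepsilon K'$ and (9),

$$K(t)=(g-\Theta)(t)+\Theta(t)(1-e^{-t/\varepsilon})+O(\varepsilon).$$

The function $g-\Theta$ is Lipschitz, and $\gamma G_b*K$ and its derivative are $O(\eta)$. Since $H=w*K-g$, it follows that, uniformly,

$$H(t)=\Gamma(t/\varepsilon)-\Theta(t)+O(\varepsilon+\eta)\quad(t\in\mathbb R),\qquad \varepsilon H'(t)=A\Gamma'(t/\varepsilon)+O(\varepsilon)\quad(t\le0).$$

On $[-\varepsilon,0]$ the profile rises with positive slope to $H(0)=\theta$. For $t\le-\varepsilon$ we have $H(t)\le\theta-[\Gamma(0)-\Gamma(-1)]+O(\varepsilon+\eta)<\theta$. For $t>0$ we have $H(t)\le O(\varepsilon+\eta)<\theta$. ∎

## Appendix C. Unfolding a silent point

Lemma 6 reduces the two-spike problem to a scalar equation, and Lemma 7 shows that the slope of this equation decides stability. We then solve the equation to prove Theorem 3.

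The two-spike conditions are $V_1=V_2=\theta$, where $V_1=H(0)+H(-T)$ and $V_2=H(0)+H(T)$. Choose $\delta_c$ so that $\partial_cH(0)\ne0$ and $Y>0$ for $|c-c_*|\le\delta_c$ and $P$ near $P_*$.

**Lemma 6.** *For large $T$ and $P$ near $P_*$, the equation $V_1=\theta$ has a unique solution $c=\hat c(T,P)$ with $|c-c_*|<\delta_c$. At this speed,*

$$\Psi(T,P):=V_2-\theta=\operatorname{Re}(Ze^{\mu T})+Ye^{-\beta T}\big(1+h(T,P)\big),\tag{10}$$

*where $Z$ and $Y$ are evaluated at $c_1(P)$ and $h$ is negligible.*

*Proof.* Since $H(-T)$ is negligible, $V_1$ is strictly monotone in $c$. The implicit function theorem gives $\hat c$ and shows that $\hat c-c_1$ is negligible. Now apply Lemma 1 to $\Psi=H(T)-H(-T)$, noting that a negligible function remains so after multiplication by $e^{\beta T}/Y$. ∎

**Lemma 7.** *Suppose that the silent wave is admissible and stable. For large $T$ and $P$ near $P_*$, every zero of $\Psi$ is an admissible wave. It is stable if $\partial_T\Psi>0$. If $\partial_T\Psi<0$, it has exactly one eigenvalue with positive real part, which is real and simple.*

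*Proof.* The silent profile has positive slope on some interval $[-d,0]$ and is bounded away from $\theta$ outside it. Both properties persist for nearby $(c,P)$. As $T\to\infty$, the difference $V(\xi)-H(\xi)$ tends to zero in $C^1$ on $\xi\le T/2$, and so does $V(\xi)-H(\xi-T)$ on $\xi\ge T/2$. Together with $V(0)=V(T)=\theta$, this gives admissibility.

Since $Q(t,0)=H'(t)$, formula (4) gives

$$\Delta(\lambda)=\big(E(\lambda)+H'(-T)\big)\big(E(\lambda)+H'(T)\big)-Q(T,\lambda)Q(-T,\lambda).$$

Both $K'$ and $g'$ are $O(e^{-pt})$. Hence $\Delta\to E_*^2$ uniformly on $\operatorname{Re}\lambda\ge-p_*/2$ as $T\to\infty$ and $P\to P_*$.

By the Riemann–Lebesgue lemma, $E_*(\lambda)\to H_*'(0)>0$ as $|\lambda|\to\infty$ in this half-plane. So $E_*$ is bounded away from zero on the boundary of a small disc about $0$, and on the closed right half-plane outside that disc. Thus $\Delta$ has no zero in the latter set, and by Rouché's theorem it has two in the disc. One is $0$, so the other, $\lambda_1$, is real. As $\Delta>0$ at the ends of the real diameter, $\lambda_1$ has the sign of $-\Delta'(0)$.

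Direct differentiation of (4) gives $\partial_\lambda Q(t,0)=c\,\partial_cH(t)-tH'(t)$, and in particular $E'(0)=-c\,\partial_cH(0)$. Substituting, the terms proportional to $T$ cancel and

$$\Delta'(0)=-c\,\big(\partial_cV_1\,\partial_TV_2-\partial_cV_2\,\partial_TV_1\big)=-c\,\partial_cV_1\,\partial_T\Psi .$$

The factor $-c\,\partial_cV_1$ is close to $E_*'(0)$. This is positive, because $E_*$ has a simple zero at $0$, no positive zero and a positive limit. Hence $\lambda_1$ has the sign of $-\partial_T\Psi$. ∎

*Proof of Theorem 3.* We first take $T_0$ large, with $|h|<\frac12$ for $T>T_0$, and then take $\varrho_0$ small.

**(a)** Suppose that a weakly coupled wave exists at $P_*$, and let $T=\tau_{i+1}-\tau_i$ be its smallest gap. The following estimates hold for every $N$, and they are uniform in $m$ because $|\tau_j-\tau_k|\ge|j-k|T$.

The first wave condition gives $H(0)-\theta=O(e^{-NT})$. Hence $c-c_*$ and $Z(c,P_*)$ are also $O(e^{-NT})$. By Lemma 1,

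$$0=V(\tau_{i+1})-\theta=Y\sum_{k\le i}e^{-\beta(\tau_{i+1}-\tau_k)}+O(e^{-NT}).$$

The first term is at least $Ye^{-\beta T}$. Taking $N>\beta$ gives a contradiction for large $T_0$.

**(b)** At a zero of (10), we have $\operatorname{Re}(Ze^{i\omega T})<0$ and

$$\varrho e^{\nu T}\ge Y/2 .\tag{11}$$

There is therefore a unique argument $\varphi$ of $Z$ for which

$$\varphi+\omega T=\pi+\alpha,\qquad |\alpha|<\pi/2 .$$

Use this relation to replace $T$ by $\alpha$, and put $\ell=\log\varrho$. Then

$$\Psi=Ye^{-\beta T}(1+h)\big(1-e^{\nu J/\omega}\big),\qquad J(\alpha,\ell,\varphi)=\frac\omega\nu\Big(\ell+\log\frac{\cos\alpha}{Y(1+h)}\Big)+\pi+\alpha-\varphi .\tag{12}$$

We consider $J$ on $\varphi\le\varphi_0:=-T_0\sup\omega$, where $T>T_0$ for every $\alpha$. By (11), this range contains all the solutions once $\varrho_0$ is small.

Derivatives of $\omega$, $\nu$ and $Y$ in $(\ell,\varphi)$ are $O(\varrho)$. Derivatives of $T$ in $(\alpha,\ell,\varphi)$ are $O(1+T)$, so those of $h$ remain $O(e^{-NT})$. In particular,

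$$J_{\alpha\alpha}=-\frac\omega\nu\sec^2\alpha+O(e^{-NT})<0,$$

and $J\to-\infty$ as $\alpha\to\pm\pi/2$. So $J$ has a unique maximum in $\alpha$, at which $\tan\alpha=\nu/\omega+O(e^{-NT})$. The maximum value is

$$M(\ell,\varphi)=\frac{\omega_*}{\nu_*}\ell-\varphi+C+O(\varrho|\ell|)+O(e^{-NT}),$$

and the errors keep their order under two differentiations.

Thus $M_\varphi<0<M_\ell$. Also $M(\ell,\varphi_0)<0$, while $M\to\infty$ as $\varphi\to-\infty$. Hence $M$ has a unique zero $\varphi=\varphi_f$, which is smooth and increasing in $\ell$. By (11), the last error is $O(\varrho)$ there for large $N$. This proves (6), with an error that may be differentiated twice in $\ell$.

By strict concavity, $J$ has two simple zeros in $\alpha$ for $\varphi<\varphi_f$, one double zero for $\varphi=\varphi_f$, and none for $\varphi>\varphi_f$. These zeros define $T_\pm$. At the double zero we have $J_{\alpha\alpha}<0<J_\ell$, so the fold is non-degenerate. As $\varphi\to-\infty$ with $\ell$ fixed, (12) forces the two zeros to tend to $\pm\pi/2$, which gives (7).

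**(c)** The curves in question are the level sets of $D$ on the smooth surface $\Sigma=\{\Psi=0\}$. Away from the fold, $\Sigma$ is locally a graph over the parameter plane, so $D$ has no critical point there.

To first order, $D-D_*$ is a non-zero real-linear function of $Z$. By (6), its value along the fold is

$$d(\ell)=C_1e^\ell\Big[\cos\Big(\frac{\omega_*}{\nu_*}\ell+C_2\Big)+O(\varrho|\ell|)\Big],\qquad C_1>0,\tag{13}$$

and this may be differentiated twice. The tangent plane at a fold point is spanned by $\partial_T$ and the tangent to the fold curve. The critical points of $D$ on $\Sigma$ are therefore the zeros $\ell_n\to-\infty$ of $d'$.

By (13), we have $\ell_n-\ell_{n+1}\to\pi\nu_*/\omega_*$. The values $d(\ell_n)e^{-\ell_n}$ alternate in sign, and their moduli have a positive limit. This gives (8) with $D_n=D_*+d(\ell_n)$.

It remains to identify these critical points. Formula (13) gives $d\,d''<0$ at $\ell_n$, so $|D-D_*|$ has a non-degenerate maximum along the fold. Now consider the curve in $\Sigma$ through the same point with $\varphi$ fixed. Since $J_{\alpha\alpha}<0<J_\ell$, the coordinate $\ell$ has a non-degenerate minimum on it. So does $|D-D_*|$, because $\partial_\ell(D-D_*)=D-D_*+O(\varrho^2)$ and $|d(\ell_n)|$ is comparable to $\varrho$.

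Each critical point is thus a non-degenerate saddle, and the Morse lemma gives the crossing and the exchange of connections. Finally, (13) shows that $d$ takes the value $0$ infinitely often and every other value finitely often.

**(d)** By (11), Lemma 7 applies once $\varrho_0$ is small. By (12), $\partial_T\Psi$ has the sign of $-J_\alpha$ at a zero. For $\varphi<\varphi_f$, it is therefore positive at $T_+$ and negative at $T_-$. ∎

## Appendix D. Propagation through a slowly varying network

Under the hypotheses of Theorem 4, Theorem 3 supplies a smooth family of admissible stable waves with speed $c(X)$ and offsets $\tau_1=0$, $\tau_2(X)=T_+(\varrho(X),\varphi(X))$. The family is constant for $X\le0$ and for $X\ge1$. Below, $c$, $\tau_j$, $g$ and $K$ are evaluated at $X=\varepsilon x$ unless shown otherwise.

Let $C_0$ be the space of continuous functions $\mathbb R\to\mathbb R^2$ that vanish at infinity, with the supremum norm. For $\psi\in C_0$, set

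$$t_j(x)=\int_0^x\frac{dy}{c(\varepsilon y)}+\tau_j+f_j(x),\qquad f_1(x)=\psi_1(x)+\int_0^x\psi_1,\qquad f_2=f_1+\psi_2 .$$

The integral in $f_1$ accommodates the translation mode. We have $|f_j(x)-f_k(x-y)|\le(4+|y|)\|\psi\|$, and hence

$$t_j(x)-t_k(x-y)=\tau_j-\tau_k+y/c+O\big((\varepsilon+\|\psi\|)(1+y^2)\big).\tag{14}$$

By (3), the threshold conditions are $\mathcal F(\psi)=0$, where

$$\mathcal F_j(\psi)(x)=\sum_k\int w(y)K\big(t_j(x)-t_k(x-y)\big)dy-\sum_{k<j}g\big(t_j(x)-t_k(x)\big)-\theta .$$

Since $K$ is Lipschitz, $\|\mathcal F(0)\|=O(\varepsilon)$. For fixed $y$, the error in (14) tends to zero as $|x|\to\infty$, so $\mathcal F$ maps a small ball of $C_0$ into $C_0$. We compare it with the linear operator

$$
\begin{aligned}
(\mathcal L\psi)_j(x)={}&\sum_k\int w(y)K'(\tau_j-\tau_k+y/c)\big[f_j(x)-f_k(x-y)\big]dy\\
&-\sum_{k<j}g'(\tau_j-\tau_k)\big[f_j(x)-f_k(x)\big].
\end{aligned}
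$$

**Lemma 8.** *For small $\varepsilon$, the operator $\mathcal L$ is invertible on $C_0$, and $\|\mathcal L^{-1}\|$ is bounded independently of $\varepsilon$.*

*Proof.* Let $\mathcal W$ be the convolution algebra of $2\times2$ matrix measures consisting of a point mass at $0$ and an integrable density. Wiener's lemma [15] states that an element of $\mathcal W$ is invertible in $\mathcal W$ if the determinant of its Fourier transform is bounded away from zero.

By Fubini's theorem, $\mathcal L\psi(x)=\int\Lambda_{\varepsilon x}(dy)\,\psi(x-y)$, where $X\mapsto\Lambda_X\in\mathcal W$ is continuous and constant on each side of $[0,1]$. Freeze $X$ and take $\psi$ proportional to $e^{\lambda x/c}$ with $\lambda\in i\mathbb R$. Comparing with (4) shows that the Fourier transform of $\Lambda_X$ has determinant

$$(1+c/\lambda)\,\Delta(\lambda).$$

By stability this never vanishes, its value at $\lambda=0$ being $c\Delta'(0)$. At infinity it tends to $V'(\tau_1)V'(\tau_2)>0$. So $\Lambda_X^{-1}\in\mathcal W$ exists, and it is bounded and uniformly continuous in $X$.

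Put $\mathcal M\psi(x)=\int\Lambda^{-1}_{\varepsilon x}(dy)\,\psi(x-y)$. Then

$$\|\mathcal L\mathcal M-\mathrm{Id}\|\le\sup_X\int|\Lambda_X|(dy)\,\big\|\Lambda^{-1}_{X-\varepsilon y}-\Lambda_X^{-1}\big\|_{\mathcal W}.$$

The family $\Lambda_X$ is compact in $\mathcal W$ and so has uniformly small tails. The right side therefore tends to zero with $\varepsilon$. The same argument applies to $\mathcal M\mathcal L$, and a Neumann series completes the proof. ∎

*Proof of Theorem 4.* The function $K'$ is bounded and is Lipschitz on each side of $0$, while $w$ has Gaussian decay. It follows that

$$\sup_{X,\xi}\int|w(y)|(1+|y|)\sup_{|d|\le s(1+y^2)}\big|K'(\xi+y/c+d)-K'(\xi+y/c)\big|\,dy\longrightarrow0\quad\text{as }s\to0 .\tag{15}$$

Indeed, on any bounded range of $y$ the jump of $K'$ affects only a set of measure $O(s)$, and the remaining range contributes a uniformly small tail.

By (14), (15) and the smoothness of $g$ near $\tau_2$, the Lipschitz constant of $\mathcal F-\mathcal L$ on the ball $\|\psi\|\le s$ tends to zero as $\varepsilon+s\to0$. By Lemma 8, the map $\psi\mapsto\psi-\mathcal L^{-1}\mathcal F(\psi)$ is then a contraction of a fixed small ball into itself for all small $\varepsilon$. Its fixed point satisfies $\mathcal F(\psi)=0$ and $\|\psi\|=O(\varepsilon)$. Since $t_2-t_1=\tau_2+\psi_2$ and $\psi\in C_0$, we obtain both the uniform estimate and the exact limits.

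Finally, we exclude further threshold crossings. The frozen waves form a compact admissible family. They therefore have slope bounded below by a positive constant on intervals of fixed length before their two firing times, and are uniformly below threshold elsewhere. By (14) and (15), the synaptic part of $v(x,t_1(x)+\xi)$ and its derivative in $\xi$ differ from those of the frozen wave by $o(1)$, uniformly in $x$ and $\xi$. The resets occur at $\xi=0$ and $\xi=\tau_2+O(\varepsilon)$. For small $\varepsilon$, the voltage thus increases strictly to threshold just before $t_1(x)$ and $t_2(x)$, and is below threshold at all other times. ∎
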